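# Local Error Estimates for Elliptic PINN Minimizers and the Critical Sobolev Order of a Fixed-Weight Boundary Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SSBE loss of Zhou, Chen, Luo and Xiang measures the boundary mismatch of a physics-informed neural network in $H^1(\partial\Omega)$. Stability does not single out this norm, since $H^{1/2}(\partial\Omega)$ already controls the $H^1$ error. We show that the convergence order of minimizers does. We consider smooth linear elliptic Dirichlet problems in dimension $d\ge2$ with solutions in the unit ball of $W^{r,\infty}$, $r\ge3$. The population loss has an $H^s(\partial\Omega)$ term of fixed weight, $0\le s\le 3/2$. It is minimized, with a penalty on size, over $\mathrm{ReLU}^3$ networks of any depth whose weights come from a fixed finite set. Let $m$ be the worst-case size of a minimizer. For $s\ge1$ the worst-case $H^1$ error is $m^{-(r-1)/d+o(1)}$. This is the best possible order for such networks, and one order better than stability gives. For every $s<1$ the worst-case error is larger by a power of $m$ once $r$ is large, and for all $r\geq3$ if $d=2$. The main tool is a localization theorem: neither the boundary strip nor a small interior ball can carry much more than its share of the loss. For every $s$, it also gives an optimal-order interior bound on local averages of the gradient error, which needs only local smoothness of an $H^2$ solution.

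## 1 Introduction

Physics-informed neural networks (PINNs) [2] solve a boundary value problem by minimizing the sum of an interior residual and a boundary mismatch. The usual $L^2(\partial\Omega)$ mismatch controls the error only in $H^{1/2}(\Omega)$ [3]. Zhou, Chen, Luo and Xiang [1] add tangential derivatives to it. They prove that the resulting Sobolev-Stable Boundary Enforcement (SSBE) loss bounds the squared $H^1$ error. In their experiments it lowers both the $H^1$ and the $L^2$ error, often tenfold.

Stability does not explain why $H^1(\partial\Omega)$ should be the right norm. The $H^1$ error is already controlled by $H^{1/2}(\partial\Omega)$, while the norm that scales like the interior residual is $H^{3/2}(\partial\Omega)$. Stability also misses the optimal rate, because the loss contains second derivatives. We study the minimizers themselves and find that, for a fixed boundary weight, their rate has a threshold at $H^1(\partial\Omega)$.

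**Problem Settings.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain with boundary $\Gamma$. Let $u$ solve $\mathcal Lu=f$ in $\Omega$ and $u=g$ on $\Gamma$, with $\mathcal L$ as in Assumption 1 below. Fix $\lambda>0$ and $0\le s\le 3/2$, and set
$$R(v)=\|\mathcal Lv-f\|_{L^2(\Omega)}^2+\lambda\|v-g\|_{H^s(\Gamma)}^2 .$$
The case $s=0$ is the standard PINN, and $s=1$ is SSBE. Let $|v|$ be the number of weights of a network $v$, in the finite-precision model of Section 2.3. We minimize
$$J_\tau(v)=R(v)+\tau^2|v|$$
over all networks. Fix an integer $r\ge3$, let $\mathcal U_r$ be the unit ball of $W^{r,\infty}(\Omega)$, and define the length $h$ by
$$\tau=h^{\,r-2+d/2}.$$
Let $m(\tau)$ and $\mathcal E_t(\tau)$, $t\in\{0,1\}$, be the suprema of $|v|$ and of $\|u-v\|_{H^t(\Omega)}$ over all $u\in\mathcal U_r$ and all minimizers $v$ of $J_\tau$.

**Theorem 1.1 (Critical order).** *As $\tau\to0$ we have $m(\tau)=h^{-d+o(1)}$, and the following hold.*

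1. *If $1\le s\le3/2$, then*
$$\mathcal E_1(\tau)=h^{r-1+o(1)},\qquad \mathcal E_0(\tau)=h^{\min\{r,\;r-2+d/2\}+o(1)}.$$
2. *If $0\le s<1$, then $\mathcal E_t(\tau)\ge h^{\beta_t+o(1)}$, where*
$$\beta_t=\Big(r-t+\frac12\Big)\frac{2r+d-4}{2r+d-1-2s}.$$
*One has $\beta_1<r-1$ exactly when $4(1-s)(r-1)>d-2$.*
3. *If $0\le s<1$ and $t\le s+\frac12$, then $\mathcal E_t(\tau)\le h^{\min\{r-1+s-t,\;r-2+d/2\}+o(1)}$.*

No choice of networks of size $h^{-d+o(1)}$ achieves an $H^1$ order above $r-1$ (Proposition 3.1). Thus $s=1$ is the smallest order that is optimal for every $r$, and a larger $s$ gains nothing. Since $\beta_t\to r-1+s-t$ up to $O(1/r)$, parts 2 and 3 nearly match for smooth solutions when $t=1$ or $d\ge4$. For $d\ge3$ and large $r$, SSBE also has a strictly better $L^2$ order than the standard loss.

A heuristic count explains the threshold. A minimizer leaves each mode of the residual at a level of about $\tau$. At frequency $N$ there are $N^d$ interior modes and $N^{d-1}$ boundary modes. They contribute $\tau N^{d/2-1}$ and $\tau N^{d/2-s}$ to the $H^1$ error, and these balance at $s=1$.

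The difficulty lies at frequencies above $1/h$. Networks satisfy no inverse inequality, so a fixed fraction of the loss could sit there in the boundary term. For $s=1$ that would cost half an order. We exclude it by cutting the network off near the boundary and attaching a new piece.

Several works address the boundary term. Kim and Song [4] use $H^{1/2}(\Gamma)$, and Bonito et al. [5] construct consistent discrete trace norms. Tepakbong et al. [6] obtain $H^2$ bounds by imposing the boundary values exactly. Ling, Ma and Sun [7] obtain them from inverse-inequality constraints and a scale-dependent weight. These analyses pass from the loss to the error through a stability inequality. For linear trial spaces, optimal orders in weaker norms go back to Bramble and Schatz [8], who use mesh-dependent weights. Local estimates go back to Nitsche and Schatz [9]. Both use Galerkin orthogonality. We know of no earlier local estimate of that type for network minimizers.

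We borrow several ideas. Size penalties follow Barron [10], and testing a residual against added terms is standard in greedy approximation [11]. Lemma 6.4 plays the role of Aubin–Nitsche duality. Simultaneous optimality in several norms is known for wavelet thresholding [12]. Comparison and iteration on nested sets come from the theory of quasi-minima [13]. Dahlke and DeVore [14] showed that harmonic functions are cheap to approximate adaptively. Local Taylor networks are as in [15], and counting bounds for finite precision as in [16, 17].

Our contributions are the following.

- **Localization of the loss (Theorem 5.1).** Up to a factor $h^{-\varepsilon}$, an interior ball of radius $h$ carries loss at most $\tau^2$. The boundary term and the adjacent strip together carry at most $\tau^2h^{1-d}$.
- **The critical order (Theorems 3.2 and 6.1).** These give Theorem 1.1. For each $u\in\mathcal U_r$ and $s\ge1$, the $H^1$ upper bound also holds for minimizers of prescribed size, outside a sparse set of sizes (Corollary 6.2).
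- **Interior gradient accuracy (Theorem 6.3).** For every $s$, the root-mean-square gradient error on balls of radius $h$ is $O(h^{r-1-\varepsilon})$ at interior points near which $u\in W^{r,\infty}$. Elsewhere $u$ need only be in $H^2$.

The results concern the population loss, and the constants depend on $d$. Sampling and optimization errors enter only through a tolerance $\eta$. Part 2 of Theorem 1.1 concerns the penalized method with a fixed weight, and its worst cases for size and for error may be different solutions. We prove no corresponding failure at a prescribed size.

Section 2 gives the setting and Section 3 the lower bounds. Section 4 isolates the property of minimizers that we use. Section 5 proves the localization theorem, and Section 6 the error estimates. The network constructions are in the Appendix.

## 2 Mathematical Setup and Preliminaries

Constants $C,c,C_k,K$ may depend on $\Omega,\mathcal L,r,s,\lambda$, on the set of weights, and on parameters declared fixed, such as $\varepsilon\in(0,1)$. They never depend on $h,u,v,\eta$ or on the point $x_0$ used below. We always assume that $h$ is below a threshold with the same dependence. Unmarked norms and inner products are those of $L^2(\Omega)$.

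### 2.1 Sobolev Spaces on the Boundary

We write $\|b\|_s=\|(1-\Delta_\Gamma)^{s/2}b\|_{L^2(\Gamma)}$ for the norm of $H^s(\Gamma)$, with inner product $\langle\cdot,\cdot\rangle_s$. Thus $\|b\|_1^2=\int_\Gamma b^2+|\nabla_\Gamma b|^2$. This is the intrinsic form of the term that [1] writes in charts.

For $N\ge1$, let $P_N$ be the spectral projection of $1-\Delta_\Gamma$ onto eigenvalues at most $N^2$. Let $\Pi_N$ be the same projection for the Dirichlet Laplacian $-\Delta_D$ on $\Omega$. Elliptic regularity and the Sobolev embedding give
$$\|\Pi_N\rho\|_{C^k(\overline\Omega)}\le C_kN^{k+d}\|\rho\|,\qquad \|P_Nb\|_{C^k(\Gamma)}\le C_kN^{k+d}\|b\|_0 .\tag{2.1}$$

### 2.2 PDE and Assumptions

**Assumption 1.** The domain $\Omega$ is bounded and $C^\infty$. The operator $\mathcal Lz=-\operatorname{div}(A\nabla z)+\mathbf a\cdot\nabla z+Vz$ has real coefficients in $C^\infty(\overline\Omega)$, with $A$ symmetric and uniformly positive definite. The homogeneous Dirichlet problem has only the zero solution.

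Let $\mathcal G\rho$ be the solution with source $\rho$ and zero trace. Let $\mathcal Hb$ be the solution with zero source and trace $b$. We use the following classical facts [18, 19, 20].

For $t=0,1,2$,
$$\|\mathcal G\rho\|_{H^t}\le C\|(-\Delta_D)^{t/2-1}\rho\|,\qquad \|\mathcal Hb\|_{H^t}\le C\|b\|_{t-1/2}.\tag{2.2}$$
The Schauder estimate $\|\mathcal Hb\|_{C^{r,\varepsilon}(\overline\Omega)}\le C\|b\|_{C^{r,\varepsilon}(\Gamma)}$ holds.

For $x\in\overline\Omega$, small $\ell$ and $B=B(x,\ell)$, rescaled local regularity gives
$$\ell^k|D^kz(x)|\le C_k\Big(\ell^{-d/2}\|z\|_{L^2(B\cap\Omega)}+\sum_{i\le k+d+2}\ell^i\big(\|D^i\mathcal Lz\|_{L^\infty(B\cap\Omega)}+\|D_\Gamma^iz\|_{L^\infty(B\cap\Gamma)}\big)\Big).\tag{2.3}$$

The Green function is smooth up to the boundary away from the diagonal, and
$$|\nabla_xD_y^kG(x,y)|\le C_k|x-y|^{1-d-k}\qquad(k\ge0).\tag{2.4}$$

Put $\|z\|_*^2=\|\mathcal Lz\|^2+\lambda\|z\|_s^2$, so that $R(v)=\|u-v\|_*^2$. By (2.2) and the trace theorem,
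$$c\|z\|\le\|z\|_*\le C\|z\|_{H^2}.$$
We always assume $\|u\|_{H^2}\le M_0$ for a fixed $M_0$, as is the case on $\mathcal U_r$.

### 2.3 Networks

Fix a finite set $W\subset\mathbb R$ containing $-1,\frac12,1,2$, for example a floating-point format. We use the activation of the theory in [1], namely $\sigma(y)=\max\{y,0\}^3/6$.

A *network* is a finite directed acyclic graph whose input nodes carry $x_1,\dots,x_d,1$ and whose edges have weights in $W$. Every other node forms the weighted sum of its incoming values and returns either that sum or $\sigma$ of it. One non-input node is the output. We identify a network with the function in $C^2(\overline\Omega)$ that it computes. Its size $|v|$ is the least number of edges needed. We use three elementary properties.

**(N1)** Only the zero function has size $0$. Listing the edges shows that at most $\exp(Cm\log 2m)$ networks have size at most $m$, for $m\geq1$. In particular $J_\tau$ has a minimizer.

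**(N2)** The function $p_3(y)=\sigma(y)-\sigma(-y)$ equals $y^3/6$, and $p_3(y+1)-p_3(y-1)=y^2+\frac13$. By polarization, a product costs $O(1)$ edges. Hence there is $c_0$ with
$$|\chi v+w|\le|v|+|\chi|+|w|+c_0$$
for all networks $\chi,v,w$.

**(N3)** For integers $k$ and $l\ge0$, multiplication by $k2^{-l}$ costs $O(1+l+\log(1+|k|))$ edges, by binary expansion.

## 3 Failure of Weaker Boundary Penalties

We first record the approximation barrier.

**Proposition 3.1.** *For $t=0,1,2$, let $\|\cdot\|_{(t)}$ denote the $L^2$ norm, the $H^1$ norm and $\|\cdot\|_*$ respectively. For each $t$ and $m\ge2$ there is $u\in\mathcal U_r$ such that*
$$\|u-v\|_{(t)}\ge c\,(m\log m)^{-(r-t)/d}\qquad\text{whenever }|v|\le m .$$

*Proof.* By (N1), choose $L\asymp m\log m$ so that fewer than $e^{L/8}$ networks have size at most $m$. Take $L$ smooth bumps $\psi_i=c\ell^r\psi((x-x_i)/\ell)$ with disjoint supports in $\Omega$, where $\ell\asymp L^{-1/d}$. They are orthogonal for $\|\cdot\|_{(t)}$, and $\|\psi_i\|_{(t)}^2\ge c\ell^{2r-2t+d}$. For $t=2$ this uses (2.2).

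Let $u=\sum_i\xi_i\psi_i\in\mathcal U_r$ with independent random signs. For fixed $v$, Hoeffding's inequality shows that, except with probability $e^{-L/8}$, at least $L/4$ indices satisfy $\xi_i\langle v,\psi_i\rangle_{(t)}\le0$. Bessel's inequality then gives $\|u-v\|_{(t)}^2\ge cL\ell^{2r-2t+d}$. A union bound over $v$ finishes the proof. ∎

The example in [1] is a sequence with small loss and large $H^1$ error. It says nothing about minimizers. The next result concerns exact minimizers.

**Theorem 3.2.** *Let $0\le s<1$ and fix $\varepsilon\in(0,1)$. There is $u\in\mathcal U_r$, depending on $\tau$, such that $\mathcal Lu=0$, zero is the only minimizer of $J_\tau$, and*
$$\|u\|_{H^t}\ge c\,h^{\beta_t+\varepsilon}\qquad(t=0,1).$$

*Proof.* **Example construction.** Put
$$N=\tau^{-2/(2r+d-1-2s)}\le h^{-1},\qquad a=c_1N^{-r-\varepsilon}.$$
In one boundary chart, take $L\asymp N^{d-1}$ disjointly supported translates $\phi_i$ of $\phi(N\,\cdot)$, where $\phi$ is a fixed smooth bump. Let $g=a\sum_i\xi_i\phi_i$ with independent random signs, and let $u=\mathcal Hg$. Since $\|g\|_{C^{r,\varepsilon}}\le Cc_1$, we have $u\in\mathcal U_r$ if $c_1$ is small.

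For $k=0,1,2$ we have $\|g\|_k\asymp aN^k$. Interpolation gives $\|g\|_{3/2}\le CaN^{3/2}$ and
$$\|g\|_{1/2}\ge\|g\|_1^{3/2}\|g\|_2^{-1/2}\ge caN^{1/2}.$$
Hence $\|u\|_{H^1}\ge caN^{1/2}$ and $\|u\|\ge c\|u\|_{H^1}^2/\|u\|_{H^2}\ge caN^{-1/2}$. Since $N^{-(r-t+1/2)}=h^{\beta_t}$, these are the claimed bounds, for every choice of signs.

**No network is worth its size.** Interpolation between $L^2(\Gamma)$ and $H^1(\Gamma)$ gives
$$\Big\|\sum_iy_i\phi_i\Big\|_s^2\le CN^{2s-d+1}\sum_iy_i^2 .$$
By duality, $\sum_i\langle\phi_i,\hat v\rangle_s^2\le CN^{2s-d+1}$ whenever $\|\hat v\|_s\le1$.

For a network $v$, let $\hat v$ be its trace normalized in $H^s(\Gamma)$, or $0$ if the trace vanishes. Since $f=0$,
$$R(v)-R(0)\ge\lambda\big(\|v\|_s^2-2\langle g,v\rangle_s\big)\ge-\lambda\langle g,\hat v\rangle_s^2 .$$
Our parameters satisfy $a^2N^{2s-d+1}=c_1^2\tau^2N^{-2\varepsilon}$. So, for $|v|=j\ge1$, Hoeffding's inequality gives
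$$\mathbb P\big(J_\tau(v)\le J_\tau(0)\big)\le\mathbb P\big(\lambda\langle g,\hat v\rangle_s^2\ge\tau^2j\big)\le2\exp(-cjN^{2\varepsilon}).$$

Since $R(0)\le C$, only sizes $j\le C\tau^{-2}$ can compete with zero. For each such $j$ there are at most $\exp(Cj\log(1/\tau))$ networks. As $N^{2\varepsilon}$ is a positive power of $1/\tau$, the probabilities sum to less than $1$. ∎

## 4 Saturated Networks

The upper bounds use only one property of a minimizer: cutting it off and attaching a new piece does not pay.

**Definition 4.1.** Let $0\le\eta\le1$. A network $v$ is *$(\tau,\eta)$-saturated* if, for all networks $\chi$ and $w$,
$$R(v)\le R(\chi v+w)+\tau^2(|\chi|+|w|+c_0)+\eta .\tag{4.1}$$

**Lemma 4.2.**

(a) *If $J_\tau(v)\le\min J_\tau+\eta$, then $v$ is $(\tau,\eta)$-saturated.*

(b) *Let $R_m=\min_{|v|\le m}R(v)$. For all but at most $R_M/\tau^2$ integers $m\ge M$, every $v$ with $|v|\le m$ and $R(v)\le R_m+\eta$ is $(\tau,\eta)$-saturated.*

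*Proof.* Part (a) follows from (N2).

For (b), call $m$ exceptional if $R_m-R_{m+j}>\tau^2j$ for some $j\ge1$. At any other $m$, (N2) gives (4.1). Let $m_1\ge M$ be the first exceptional size, with witness $j_1$. Let $m_2\ge m_1+j_1$ be the next one, and continue in this way. The disjoint intervals $[m_i,m_i+j_i)$ cover all exceptional sizes $m\geq M$. Since $R_m$ is nonnegative and nonincreasing, $\tau^2\sum_ij_i\le R_M$. ∎

Taking $\chi=w=0$ in (4.1) shows that every saturated network has $R(v)\le C$. If $u\in\mathcal U_r$, Lemma A.1 supplies a network $w_h$ with
$$R(w_h)\le Ch^{2r-4},\qquad|w_h|\le Ch^{-d}\log(1/h).\tag{4.2}$$
Taking $\chi=0$ and $w=w_h$ then gives
$$R(v)\le Ch^{2r-4}\log(1/h)+\eta .\tag{4.3}$$

We now describe a class of cheap modifications. Fix $\alpha\in(0,1)$ and put
$$\theta=h^\alpha,\qquad\Theta=\theta^{-2d-1}.$$
Any fixed power of $\Theta$ is at most $h^{-\varepsilon}$ if $\alpha$ is chosen small enough.

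Let $S$ be one of the sets $\overline\Omega$, $\Gamma$, $\{x_0\}$, and let $n=d,\ d-1,\ 0$ be its dimension. Write $S_\delta=\{x\in\Omega:\operatorname{dist}(x,S)<\delta\}$. Fix $\delta_*>0$ so small that the distance to $\Gamma$ is smooth on $\overline{\Gamma_{\delta_*}}$. We only consider points $x_0$ with $B(x_0,\delta_*)\subset\Omega$.

For $h\le\delta\le1$, put $\omega(x)=\delta+\operatorname{dist}(x,S)$. Call $z\in C^\infty(\overline\Omega)$ *$(S,\delta)$-regular* if
$$|D^kz(x)|\le C_k\,h^{-K}\,(\theta\omega(x))^{-k}\qquad\text{for all }k\ge0,\ x\in\overline\Omega .$$
Here $K$ and $C_k$ are constants in the sense of Section 2, and $K$ does not depend on $k$.

**Lemma 4.3.**

(a) *If $\kappa$ is $(S,\delta)$-regular, so is $\mathcal G\kappa$. If $\|b\|_{C^k(\Gamma)}\le C_kh^{-K}\delta^{-k}$ for all $k$, then $\mathcal Hb$ is $(\Gamma,\delta)$-regular.*

(b) *If $z$ is $(S,\delta)$-regular, there is a network $w$ with*
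$$\|z-w\|_{C^2(\overline\Omega)}\le C\tau^2h,\qquad|w|\le C\Theta\delta^{-n}.$$
*It vanishes outside the union of the balls $B(x,\theta\omega(x))$, $x\in\operatorname{supp}z$.*

The proof is in the Appendix.

For $S=\Gamma$ or $S=\{x_0\}$, and $h\le\delta\le Ch$, define
$$\chi_\delta=\chi_0\big(\operatorname{dist}(\cdot,S)/\delta\big).$$
Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Both $\chi_\delta$ and $1-\chi_\delta$ are $(S,\delta)$-regular.

**Lemma 4.4 (Comparison).** *Let $v$ be $(\tau,\eta)$-saturated and let $z$ be $(S,\delta)$-regular. Let $\chi=1$, or let $\chi=\chi_\delta$ as above. Then*
$$R(v)\le R(\chi v+z)+C\Theta\tau^2\delta^{-n}+\eta .$$

*Proof.* We may assume $R(\chi v+z)\le R(v)\le C$. Let $w$ approximate $z$ as in Lemma 4.3(b).

If $\chi=1$, put $\tilde\chi=1$. Otherwise, for $S=\Gamma$, let $\tilde\chi$ be the network approximating $\chi$. For $S=\{x_0\}$, let $1-\tilde\chi$ be the network approximating $1-\chi$. In all cases $\psi=\tilde\chi-\chi$ vanishes on $\Gamma_{h/2}$, and $\|\psi\|_{C^2}\le C\tau^2h$.

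Since $\|v\|_*\le C$, we have $\|v\|+\|\mathcal Lv\|\le C$. Caccioppoli's inequality gives $\|\nabla v\|_{L^2(\Omega\setminus\Gamma_{h/2})}\le C/h$. Therefore
$$\|\psi v\|_*=\|\mathcal L(\psi v)\|\le C\tau^2 .$$
It follows that $R(\tilde\chi v+w)\le R(\chi v+z)+C\tau^2$. Now apply (4.1) to $\tilde\chi$ and $w$. ∎

## 5 Localization of the Loss

From now on, write
$$e=u-v,\qquad\rho=\mathcal Le,\qquad b=e|_\Gamma .$$
Define the loss near $S$ by
$$F(\delta)=\begin{cases}\|\rho\|_{L^2(S_\delta)}^2+\lambda\|b\|_s^2,&S=\Gamma,\\[2pt] \|\rho\|_{L^2(S_\delta)}^2,&S=\{x_0\}.\end{cases}$$

**Theorem 5.1 (Localization).** *Let $S=\Gamma$ or $S=\{x_0\}$, and suppose $\|u\|_{W^{r,\infty}(S_{\delta_*})}\le1$. For each fixed $\varepsilon\in(0,1)$, every $(\tau,\eta)$-saturated network satisfies*
$$F(4h)\le C\big(\tau^2h^{-n-\varepsilon}+\eta\big).$$
*In particular, for $S=\Gamma$,*
$$\|v-g\|_{H^s(\Gamma)}^2\le C\big(h^{2r-3-\varepsilon}+\eta\big).\tag{5.1}$$

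The bound (5.1) is smaller than the bound (4.3) on the whole loss by almost a factor $h$.

*Proof.* Let $I=\lceil(2r+d)/\alpha\rceil$, so that $\theta^I\le\tau^2$. Let $\delta=4^ih$ with $1\le i\le I$, and put $\chi=\chi_\delta$ and $Y=\tau h^{-n/2}$. We shall prove
$$F(\delta)\le C\theta F(4\delta)+C\Theta Y^2+\eta .\tag{5.2}$$

**Step 1: a replacement near $S$.** Multiply $u$ by a cutoff at the fixed scale $\delta_*$ that equals $1$ on $S_{\delta_*/2}$ and vanishes outside $S_{\delta_*}$. Extend the product to a function in $W^{r,\infty}(\mathbb R^d)$. Convolve it at scale $h$ with a smooth compactly supported kernel that reproduces polynomials of degree less than $r$. The result $u_h$ satisfies
$$|D^k(u-u_h)|\le Ch^{r-k}\ \text{ on }\overline{S_{2\delta}}\quad(k\le2),\qquad|D^ku_h|\le C_kh^{-k}\quad(k\ge0).$$
Thus $(1-\chi)u_h$ is $(S,\delta)$-regular. The set $S_{2\delta}$ has volume at most $Ch^{d-n}$, so
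$$\big\|\mathcal L\big((1-\chi)(u-u_h)\big)\big\|\le Ch^{r-2+(d-n)/2}=CY.\tag{5.3}$$
If $S=\Gamma$, interpolation between $L^2(\Gamma)$ and $H^2(\Gamma)$ also gives
$$\|u-u_h\|_s\le Ch^{r-s}\le Ch^{r-3/2}=CY.\tag{5.4}$$

**Step 2: cancelling the commutator.** Multiplying by $\chi$ creates the residual $[\mathcal L,\chi]e$. The commutator is a first-order operator supported in
$$T=\{x\in\Omega:\delta\le\operatorname{dist}(x,S)\le2\delta\}.$$
Its first-order and zeroth-order coefficients are $O(\delta^{-1})$ and $O(\delta^{-2})$. The residual may be much larger than $F(4\delta)^{1/2}$, but most of it is smooth and can be removed cheaply.

Split $e=e_1+e_2$ with $e_1=\mathcal G(\mathbf 1_{S_{4\delta}}\rho)$. By (2.2),
$$\|e_1\|_{H^2}\le CF(4\delta)^{1/2}\le C,\qquad\|e_2\|\le C .$$
Also $\mathcal Le_2=0$ in $S_{4\delta}$. For $x\in T$ the ball $B(x,\delta)$ lies in $S_{4\delta}$, so (2.3) gives $|D^ke_2|\le C_k\delta^{-k-d/2}$ on $T$.

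Let $\tilde e_1$ be the convolution of $e_1$ with an even mollifier of radius $\theta\delta$. It is defined near $T$, and
$$\|D^k(e_1-\tilde e_1)\|_{L^2(T)}\le C(\theta\delta)^{2-k}\|e_1\|_{H^2}\quad(k=0,1),$$
$$\|D^k\tilde e_1\|_{L^\infty(T)}\le C_k(\theta\delta)^{-k-d/2}\quad(k\ge0).$$
Put $\kappa=[\mathcal L,\chi](\tilde e_1+e_2)$. The first of these estimates gives
$$\big\|[\mathcal L,\chi]e-\kappa\big\|\le C\theta F(4\delta)^{1/2}.\tag{5.5}$$
The second, together with the bound on $e_2$, gives $|D^k\kappa|\le C_k(\theta\delta)^{-k-2-d/2}$. Since $\theta\delta\ge h^2$ and $\omega\le3\delta$ on $T$, the function $\kappa$ is $(S,\delta)$-regular. By Lemma 4.3(a), so is
$$z=(1-\chi)u_h+\mathcal G\kappa .$$

**Step 3: comparison.** The error of the competitor $\chi v+z$ is
$$e'=\chi e+(1-\chi)(u-u_h)-\mathcal G\kappa .$$
Hence $\mathcal Le'=\chi\rho+\zeta$, where $\zeta$ is supported in $\overline{S_{2\delta}}$. By (5.3) and (5.5),
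$$\|\zeta\|\le C\theta F(4\delta)^{1/2}+CY .$$
The trace of $e'$ is $u-u_h$ if $S=\Gamma$, and it is $b$ if $S=\{x_0\}$. We have $0\le\chi\le1$ and $\chi=0$ on $S_\delta$. Using (5.4) in the boundary case, we obtain
$$\begin{aligned}R(v)-R(\chi v+z)&\ge F(\delta)-2F(4\delta)^{1/2}\|\zeta\|-\|\zeta\|^2-CY^2\\&\ge F(\delta)-C\theta F(4\delta)-C\theta^{-1}Y^2 .\end{aligned}$$
By Lemma 4.4, the left side is at most $C\Theta Y^2+\eta$. This proves (5.2).

**Step 4: iteration.** Apply (5.2) for $i=1,\dots,I$. The number $I$ does not depend on $h$, and $F\le R(v)\le C$. Therefore
$$F(4h)\le C\theta^I+C(\Theta Y^2+\eta)\le C(\Theta\tau^2h^{-n}+\eta).\tag{5.6}$$
Choosing $\alpha=\varepsilon/(2d+1)$ completes the proof. ∎

## 6 Error Analysis: A Priori Estimates

We state the estimates first. In each of them $\varepsilon\in(0,1)$ is fixed.

**Theorem 6.1 (Global error).** *Let $u\in\mathcal U_r$, $t\in\{0,1\}$ and $t\le s+\frac12$. Every $(\tau,\eta)$-saturated network satisfies*
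$$\|u-v\|_{H^t(\Omega)}\le Ch^{-\varepsilon}\big(h^{r-2+\gamma}+\sqrt\eta\big),\qquad\gamma=\min\Big\{2-t,\ 1+s-t,\ \frac d2\Big\}.$$

**Corollary 6.2 (Prescribed size).** *Let $u\in\mathcal U_r$, $1\le s\le 3/2$ and $M\ge2$. For all but $CM^{1-\varepsilon/r}$ integers $m\in[M,2M]$, every network with $|v|\le m$ and $R(v)\le R_m+\eta$, where $0\le\eta\le1$, satisfies*
$$\|u-v\|_{H^1(\Omega)}\le Cm^{\varepsilon}\big(m^{-(r-1)/d}+\sqrt\eta\big).$$
*The exceptional sizes may depend on $u$.*

**Theorem 6.3 (Interior gradient error).** *Let $0\le s\le3/2$ and $B(x_0,\delta_*)\subset\Omega$. Suppose $\|u\|_{H^2(\Omega)}\le M_0$ and $\|u\|_{W^{r,\infty}(B(x_0,\delta_*))}\le1$. Every $(\tau,\eta)$-saturated network satisfies*
$$\Big(h^{-d}\int_{B(x_0,h)}|\nabla(u-v)|^2\Big)^{1/2}\le Ch^{-\varepsilon}\big(h^{r-1}+h^{1-d/2}\sqrt\eta\big).$$

Thus the loss of accuracy for $s<1$ is confined to the vicinity of the boundary. Also, at a given $\tau$, limited smoothness of $u$ in one region does not pollute the gradient in another.

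### Technical Lemma and Proofs

Theorem 5.1 controls high frequencies. The next lemma controls low frequencies.

**Lemma 6.4.** *For every $(\tau,\eta)$-saturated network and $1\le N\le1/h$,*
$$\|\Pi_N\rho\|^2\le C\Theta\tau^2N^d+\eta,\qquad\lambda\|P_Nb\|_s^2\le C\Theta\tau^2N^{d-1}+\eta .$$

*Proof.* By (2.1) and Lemma 4.3(a), the function $z=\mathcal G\Pi_N\rho$ is $(\overline\Omega,1/N)$-regular. Orthogonality gives $R(v)-R(v+z)=\|\Pi_N\rho\|^2$.

Likewise $z=\mathcal HP_Nb$ is $(\Gamma,1/N)$-regular, and $R(v)-R(v+z)=\lambda\|P_Nb\|_s^2$. Apply Lemma 4.4 with $\chi=1$ in both cases. ∎

*Proof of Theorem 6.1.* Write $e=\mathcal G\rho+\mathcal Hb$ and use (2.2). Group the eigenvalues into dyadic blocks, and let $N$ run over the powers of two in $[1,1/h]$. Since $t\le s+\frac12$,
$$\begin{aligned}\|e\|_{H^t}^2\le{}&C\sum_NN^{2t-4}\|\Pi_N\rho\|^2+Ch^{4-2t}\|\rho\|^2\\&+C\sum_NN^{2t-1-2s}\|P_Nb\|_s^2+Ch^{1+2s-2t}\|b\|_s^2 .\end{aligned}$$
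Recall that $\tau^2=h^{2r+d-4}$. By Lemma 6.4 and (4.3), the first line is at most
$$C\Theta\log(1/h)\,\big(h^{2r-2t}+\tau^2+\eta\big).$$
By Lemma 6.4 and (5.6) with $S=\Gamma$, the second line is at most
$$C\Theta\log(1/h)\,\big(h^{2r-2+2s-2t}+\tau^2+\eta\big).$$
The three powers of $h$ correspond to the three entries of $\gamma$. Choose $\alpha$ small. ∎

*Proof of Corollary 6.2.* Put $\varepsilon'=\varepsilon/r$ and $h=M^{-(1-\varepsilon')/d}$. We may assume that $M$ is large, by increasing $C$. Then $|w_h|\le M$ in (4.2), so $R_M\le Ch^{2r-4}$. By Lemma 4.2(b), at most
$$R_M/\tau^2\le Ch^{-d}=CM^{1-\varepsilon'}$$
sizes are exceptional. For the others, apply Theorem 6.1 with $t=1$ and with $\varepsilon'$ in place of $\varepsilon$. Here $\gamma=1$ and $h^{r-1-\varepsilon'}\le M^{-(r-1)/d+\varepsilon}$. ∎

*Proof of Theorem 6.3.* Put $E=\tau+\sqrt\eta$ and $B=B(x_0,h)$. Let $\phi$ be a smooth cutoff at scale $h$, with values in $[0,1]$, equal to $1$ on $B(x_0,2h)$ and supported in $B(x_0,4h)$. We estimate separately the three terms of
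$$e=\mathcal G(\phi\rho)+\mathcal G((1-\phi)\rho)+\mathcal Hb .$$

**Near residual.** By (2.2) and (5.6) with $S=\{x_0\}$, we have $\|\mathcal G(\phi\rho)\|_{H^2}\le C\Theta E$. Hölder's inequality and the Sobolev embedding give $\|y\|_{L^2(B)}\le Ch\theta^{-1}\|y\|_{H^1(\Omega)}$. The factor $\theta^{-1}$ is needed only for $d=2$. Hence
$$h^{-d/2}\|\nabla\mathcal G(\phi\rho)\|_{L^2(B)}\le C\Theta^2h^{1-d/2}E .$$

**Far residual.** Fix $x\in B$ and a coordinate $i$. Then
$$\partial_i\mathcal G((1-\phi)\rho)(x)=\langle\rho,\kappa\rangle,\qquad\kappa=(1-\phi)\,\partial_{x_i}G(x,\cdot).$$
By (2.4), $|D^k\kappa(y)|\le C_k(h+|y-x_0|)^{1-d-k}$. So $\kappa$ is $(\{x_0\},h)$-regular, and
$$\|\kappa\|\le\Lambda:=Ch^{1-d/2}\sqrt{\log(1/h)} .$$
Apply Lemma 4.4 with $\chi=1$ and $z=\pm(E/\Lambda)\,\mathcal G\kappa$. Expanding the square gives
$$2\frac E\Lambda\,|\langle\rho,\kappa\rangle|\le E^2+C\Theta\tau^2+\eta .$$
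Therefore $|\langle\rho,\kappa\rangle|\le C\Theta\Lambda E$, uniformly in $x\in B$.

**Boundary mismatch.** The Poisson kernel is a conormal derivative of $G$. By (2.4), its $x$-gradient is bounded in every $C^k(\Gamma)$, uniformly for $x\in B$. Take $k=r+d$. A dyadic decomposition and Lemma 6.4 give
$$|\nabla\mathcal Hb(x)|^2\le C\|b\|_{-k}^2\le C\sum_NN^{-2k}\big(\Theta\tau^2N^{d-1}+\eta\big)+Ch^{2k}\le C\Theta E^2 .$$

Add the three bounds, use $h^{1-d/2}\tau=h^{r-1}$, and choose $\alpha$ small. ∎

*Proof of Theorem 1.1.* Let $u\in\mathcal U_r$ and let $v$ minimize $J_\tau$. Comparison with $w_h$ in (4.2) gives
$$|v|\le Ch^{-d}\log(1/h),\qquad R(v)\le Ch^{2r-4}\log(1/h).$$
By Proposition 3.1 with $t=2$, there is $u\in\mathcal U_r$ for which the second bound is impossible when $|v|\le h^{-d+\varepsilon}$. Hence $m(\tau)=h^{-d+o(1)}$.

The upper bounds in parts 1 and 3 follow from Lemma 4.2(a) and Theorem 6.1 with $\eta=0$.

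The bound on $|v|$ and Proposition 3.1 give $\mathcal E_t(\tau)\ge h^{r-t+o(1)}$. If $u$ is the constant $c\tau$ with $c$ small, then $R(0)<\tau^2$, so zero is the only minimizer. This gives $\mathcal E_0(\tau)\ge c\tau$ and completes part 1.

The lower bound in part 2 is Theorem 3.2. Finally, $\beta_1<r-1$ means
$$(2r-1)(2r+d-4)<(2r-2)(2r+d-1-2s),$$
which simplifies to $d-2<4(1-s)(r-1)$. ∎

## 7 Conclusion

For smooth elliptic problems and size-penalized finite-precision networks, the SSBE norm is the weakest Sobolev boundary norm that gives the optimal $H^1$ order, with a fixed weight, on every class $\mathcal U_r$. The proof rests on a local property of minimizers: the loss near the boundary, or near an interior point, is bounded by the cost of rebuilding the network there. The same property gives uniform control of locally averaged gradient errors in the interior.

Three questions remain open. The first is whether the exceptional sizes in Corollary 6.2 can be removed. The second is how many collocation points preserve these rates. The third is the parabolic case of [1], where the cutoff argument must handle the corner between the initial and lateral boundaries.

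## Appendix A. Approximation by Networks

**Lemma A.1.** *Fix an integer $p\ge3$. Let $0<\ell\le\frac12$, $\delta\ge\ell$ and $Z\ge1$. Suppose that $\|z\|_{W^{p,\infty}(\Omega)}\le Z$ and that $z$ vanishes in $\Omega\setminus S_\delta$, where $\delta\le C$. Then there is a network $w$ with*
$$\|z-w\|_{C^2(\overline\Omega)}\le CZ\ell^{p-2},\qquad|w|\le C\delta^{d-n}\ell^{-d}\log(Z/\ell).$$
*It vanishes at distance more than $C\ell$ from $\operatorname{supp}z$.*

*Proof.* We may assume that $\ell$ is a power of $2$. Extend $z$ to $\mathbb R^d$ with $W^{p,\infty}$ norm at most $CZ$. The cubic B-spline is
$$Q(y)=\sum_{i=0}^4(-1)^i\binom4i\sigma(y+2-i).$$
The functions $Q_\nu(x)=\prod_iQ(x_i/\ell-\nu_i)$, $\nu\in\mathbb Z^d$, form a $C^2$ partition of unity with bounded overlap. They satisfy $|D^kQ_\nu|\le C\ell^{-k}$ for $k\le2$.

Call $\nu$ active if $\operatorname{supp}Q_\nu$ meets the support of $z$ in $\overline\Omega$. There are at most $C\delta^{d-n}\ell^{-d}$ active indices. For each of them, take the Taylor polynomial of degree $p-1$ of $z$ at $\ell\nu$. Write it in the variable $x/\ell-\nu$ and round its coefficients to multiples of $\ell^p$. Call the result $T_\nu$. Put $T_\nu=0$ for the other indices.

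For every $\nu$ and $k\le2$, we have $|D^k(z-T_\nu)|\le CZ\ell^{p-k}$ on $\Omega\cap\operatorname{supp}Q_\nu$. So $w=\sum_\nu Q_\nu T_\nu$ has the stated accuracy and support. By (N2) and (N3), each active term costs $O(\log(Z/\ell))$ edges. ∎

Taking $S=\overline\Omega$, $\delta=1$, $p=r$ and $\ell=h$ gives (4.2).

*Proof of Lemma 4.3.* (a) By (2.2), the solution has $L^2$ norm at most $Ch^{-K}$. Apply (2.3) with $\ell=\theta\omega(x)/2$. The function $\omega$ is $1$-Lipschitz, so it is comparable to $\omega(x)$ on $B(x,\ell)$. If $S=\Gamma$ and this ball meets $\Gamma$, then $\omega(x)\le2\delta$. Hence every data term in (2.3) is at most $C_kh^{-K}$. Also $\ell^{-d/2}\le Ch^{-d}$. This proves regularity, with $K+d$ in place of $K$.

(b) Put $\delta_i=2^i\delta$. Let $\psi_i$ be the indicator of $\{x\in\mathbb R^d:\omega(x)\le2\delta_i\}$, mollified at radius $\delta_i/4$. Set $\phi_0=\psi_0$ and $\phi_i=\psi_i-\psi_{i-1}$ for $i\geq1$. These functions sum to $1$ on $\overline\Omega$, and only $O(\log(1/h))$ of them are nonzero there. On the support of $\phi_i$ we have $\frac78\delta_i\le\omega\le\frac94\delta_i$, and $|D^k\phi_i|\le C_k\delta_i^{-k}$.

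Thus $\phi_iz$ vanishes outside $S_{3\delta_i}$ and has $W^{p,\infty}$ norm at most $Z_i=Ch^{-K}(\theta\delta_i)^{-p}$. Apply Lemma A.1 with $\ell_i=\theta^2\delta_i$, and let $w$ be the sum of the resulting networks. Then
$$\|z-w\|_{C^2}\le C\sum_iZ_i\ell_i^{p-2}\le Ch^{-K-2}\theta^{p-4}.$$
This is at most $C\tau^2h$ for a sufficiently large fixed $p$. The size satisfies
$$|w|\le C\sum_i\theta^{-2d}\delta_i^{-n}\log(1/h)\le C\theta^{-2d}\delta^{-n}\log^2(1/h)\le C\Theta\delta^{-n}.$$
The support statement follows because $C\ell_i<\theta\omega$ on $\operatorname{supp}\phi_i$ when $h$ is small. ∎

## References

[1] Q. Zhou, C. Chen, T. Luo, Y. Xiang. SSBE-PINN: A Sobolev boundary scheme boosting stability and accuracy in elliptic/parabolic PDE learning. arXiv:2508.10322.

[2] M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378 (2019).

[3] J. Müller, M. Zeinhofer. Notes on exact boundary values in residual minimisation. arXiv:2105.02550.

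[4] D. Kim, J. Song. Trace regularity PINNs: Enforcing $H^{1/2}(\partial\Omega)$ for boundary data. arXiv:2510.16817.

[5] A. Bonito, R. DeVore, G. Petrova, J. W. Siegel. Convergence and error control of consistent PINNs for elliptic PDEs. arXiv:2406.09217.

[6] N. Tepakbong, J. Fan, X. Zhou, D.-X. Zhou. $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems. arXiv:2607.19167.

[7] L. Ling, S. Ma, Y. Sun. Stable admissible neural classes and convergent physics-informed neural networks. arXiv:2611.24355.

[8] J. H. Bramble, A. H. Schatz. Rayleigh–Ritz–Galerkin methods for Dirichlet's problem using subspaces without boundary conditions. *Comm. Pure Appl. Math.* 23 (1970).

[9] J. A. Nitsche, A. H. Schatz. Interior estimates for Ritz–Galerkin methods. *Math. Comp.* 28 (1974).

[10] A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991.

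[11] A. R. Barron, A. Cohen, W. Dahmen, R. A. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.* 36 (2008).

[12] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, D. Picard. Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B* 57 (1995).

[13] M. Giaquinta, E. Giusti. Quasi-minima. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 1 (1984).

[14] S. Dahlke, R. A. DeVore. Besov regularity for elliptic boundary value problems. *Comm. Partial Differential Equations* 22 (1997).

[15] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017).

[16] H. Bölcskei, P. Grohs, G. Kutyniok, P. Petersen. Optimal approximation with sparsely connected deep neural networks. *SIAM J. Math. Data Sci.* 1 (2019).

[17] T. Mao, J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357.

[18] J.-L. Lions, E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I. Springer, 1972.

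[19] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[20] Ju. P. Krasovskiĭ. Isolation of singularities of the Green's function. *Math. USSR-Izv.* 1 (1967).
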